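# The control authority needed for distance-based docking at a maneuvering landmark

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how much stronger than a moving landmark a vehicle must be in order to stay near it by measuring distance alone. Both are modeled as chains of $r$ integrators in $\mathbf R^m$, $m\ge2$, with input bounds $U$ and $V$ respectively. Controllers are deterministic and use sampled readings with bounded errors. With position readings, or with distance readings and $r=1$, any advantage $U>V$ keeps the distance ultimately bounded. We prove that this fails for distance readings at every order $r\ge2$, and that the required advantage is exponential in $r$: the critical ratio $V/U$ lies between $\frac12 120^{-r}$ and $\lambda^r$ for an absolute constant $\lambda<1$. For double integrators it lies between $1/16$ and $4/5$. The upper bounds hold even with exact readings, arbitrarily fast sampling and a known initial state. The lower bounds come from an integrated estimation-control scheme whose ultimate error is optimal up to a factor depending on $r$ and $m$.

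## I. Introduction

A ranging radio is a light and cheap way for an unmanned aerial vehicle (UAV) to find a landmark without external positioning. A distance carries no direction, so the UAV has to move in order to localize, and localization and navigation share one bounded input. Nguyen, Qiu, Cao, Nguyen and Xie [1] showed that the two tasks can be solved together for a velocity-limited single integrator and a fixed landmark. They examined a drifting landmark by simulation and left other vehicle dynamics for future work.

Together, these two extensions raise a basic question. If a UAV can follow a maneuvering landmark by measuring its relative position, can some integrated scheme do so by measuring distance alone? We answer it for integrator chains of order $r$, without drag or additional state constraints. The cases $r=1,2,3,4$ correspond to limits on velocity, acceleration, jerk and snap. Let $\kappa^*$ be the critical ratio of the landmark's input bound to that of the UAV, for deterministic controllers. With position readings, $\kappa^*=1$ at every order. With distance readings, in every dimension $m\ge2$, we prove

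$$
\kappa^*=1\ \ (r=1),\qquad \tfrac1{16}\le\kappa^*\le\tfrac45\ \ (r=2),\qquad \tfrac12\,120^{-r}\le\kappa^*\le\lambda^r\ \ (r\ge2),
$$

where $\lambda<1$ is an absolute constant. Thus the answer is yes for all input bounds exactly when $r=1$. A UAV with 25% more acceleration than the landmark can lose it altogether, however fast and accurate its range sensor is.

Related works mostly give sufficient conditions. Adaptive schemes for distance-based pursuit and circumnavigation of fixed or slowly drifting targets appear in [2], [3]. Planar nonholonomic robots with continuous range information follow targets of limited speed and acceleration in [4], [5]. A first-order game with alternating moves and range readings is solved for speed ratios below $1/2$ in [6], and two ranging drones are used against a hostile target in [7]. The closest negative result we know is [8], where a first-order tracker needs a speed advantage because its position sensor has an error proportional to distance. In comparison, our obstruction needs no sensor error and depends on the order of the dynamics. To our knowledge, neither the gap $\kappa^*<1$ nor its exponential law has been established before.

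Section II states the problem. Section III gives the scheme and Section IV analyzes it. Section V proves the impossibility results, and Section VI treats the cases in which any advantage suffices. Section VII concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_\infty$ are norms of functions. For a polynomial $Q(t)=\sum_j a_jt^j$ we put $\|Q\|_*=\sum_j\|a_j\|$. The *Taylor polynomial* of $q$ at $t_0$ is $\sum_{j<r}q^{(j)}(t_0)t^j/j!$. The symbols $\mathrm e$ and $\mathrm i$ denote Euler's number and the imaginary unit.

## II. Problem Formulation

Let $m\ge2$. The UAV position $p$ and the landmark position $p^*$ in $\mathbf R^m$ obey $p^{(r)}=u$ and $p^{*(r)}=v$. The relative position $q=p-p^*$ therefore satisfies

$$q^{(r)}=u-v,\qquad \|u\|\le U,\quad \|v\|\le V. \tag{1}$$

The landmark input $v$ is measurable and unknown. With $d=\|q\|$ and a sampling period $T>0$, the UAV reads

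$$y_k=d(kT)+n_k,\qquad |n_k|\le\delta. \tag{2}$$

A *controller* is any deterministic rule that selects, from $y_0,\dots,y_k$, a constant input on $[kT,(k+1)T)$. It may depend on $r,m,U,V,T,\delta$, and it knows its own past inputs. It *solves the docking problem with accuracy* $R<\infty$ if

$$\limsup_{t\to\infty}d(t)\le R \tag{3}$$

for every initial state, landmark input and error sequence. With the other parameters fixed, $\kappa^*$ is the supremum of the ratios $\kappa=V/U$ for which (3) can be achieved with some finite $R$.

Working *at scale* $\tau$ means taking $\tau$ as the unit of time and $U\tau^r$ as the unit of length. The input bounds then become $1$ and $\kappa$. We use three elementary facts.

- **(F1)** If $|a|\le1$, then $\|Q(a+\cdot)\|_*\le2^{\deg Q}\|Q\|_*$.
- **(F2)** An input bounded by $c$, acting from the zero state for at most unit time, produces a displacement of at most $c/r!$ and a Taylor polynomial of norm at most $2^rc/r!$.
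- **(F3)** If $d(kT)\le R$ for all large $k$, then $\limsup_t d(t)\le C(r)(R+(U+V)T^r)$. This follows by interpolating $q$ at $r$ consecutive sampling times.

## III. An Integrated Scheme of Localization and Navigation

In this section and the next, $r\ge2$, $\kappa\le1$ and $\tau_*=T+(\delta/U)^{1/r}$. The scheme runs in cycles. In each cycle the UAV cancels its estimated relative state, and interrupts this maneuver with short probes from which it builds the next estimate.

### A. Probing estimator for relative localization

As in [1], we extract linear information from the squared distance. Leibniz's rule gives

$$\left(\tfrac12d^2\right)^{(r)}=q\cdot(u-v)+F,\qquad F=\frac12\sum_{j=1}^{r-1}\binom rj q^{(j)}\cdot q^{(r-j)}. \tag{4}$$

The term $F$ depends only on the state, so a quick reversal of $u$ eliminates it.

Fix a finite set $\mathcal E$ of unit vectors and a multiple $\sigma$ of $T$. For each $e\in\mathcal E$ in turn, a *probe* applies $u=Ue$ for $r$ steps of length $\sigma$, and then $u=-Ue$ for $r$ such steps. Its duration is $h=2r|\mathcal E|\sigma$. Let $\Delta_e^\pm$ be the $r$-th differences of $y^2/2$ over these two stretches, divided by $\sigma^r$. The resulting *fix* is

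$$\hat q\in\arg\min_z\max_{e\in\mathcal E}|e\cdot z-\zeta_e|,\qquad \zeta_e=\frac{\Delta_e^+-\Delta_e^-}{2U}. \tag{5}$$

**Lemma III.1.** *For each $\gamma>0$ there are $C=C(r,m,\gamma)$ and a probe with $h\le C\tau_*$ such that the following holds at every scale $\tau\ge C\tau_*$. If the Taylor polynomial of $q$ has norm at most $2^{r+2}$ throughout the probe, then at every time $t$ of the probe*

$$\|\hat q-q(t)\|\le2\kappa\|q(t)\|+\gamma. \tag{6}$$

*Proof.* Let $0<\gamma_1\le1$. Choose $\mathcal E$ so that $\|z\|\le(1+\gamma_1)\max_e|e\cdot z|$ for all $z$. Let $\sigma$ be the least positive multiple of $T$ with $\delta\le\gamma_1U\sigma^r$, and take $\tau\ge h$.

At scale $\tau$, the functions $q$ and $F$ are bounded and Lipschitz during the probe, with constants depending only on $r$. An $r$-th difference quotient is an average of the $r$-th derivative. By (4), exact readings would therefore give $\Delta_e^\pm=\pm e\cdot q(t)+F(t)$ up to an error $\kappa\|q(t)\|+O(h/\tau)$. The reading errors add $O(\gamma_1)$. Hence

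$$|\zeta_e-e\cdot q(t)|\le\kappa\|q(t)\|+O(\gamma_1+h/\tau).$$

The minimizer in (5) fits the data at least as well as $q(t)$. So $\|\hat q-q(t)\|$ is at most $2(1+\gamma_1)$ times the right side. Take $\gamma_1$ small and then $C$ large. ∎

Consider a cycle at the scale of its own length, with the time origin at its end. We take fixes $\hat q_i$ at the nodes $t_i=-i/(r-1)$, $0\le i<r$. The probe for the earliest node starts at that node, and each other probe ends at its node. The estimate of the Taylor polynomial $Q$ at the end of the cycle is the polynomial $\hat Q$ of degree less than $r$ with

$$\hat Q(t_i)=\hat q_i-\int_0^{t_i}\frac{(t_i-t)^{r-1}}{(r-1)!}\,u(t)\,dt, \tag{7}$$

where $u$ is the input actually applied. If every fix has error at most $\nu$, then

$$\|\hat Q(t_i)-Q(t_i)\|\le\nu+\frac{\kappa|t_i|^r}{r!},\qquad \|\hat Q-Q\|_*\le11^{r-1}\Big(\nu+\frac\kappa{r!}\Big). \tag{8}$$

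The first bound is Taylor's formula. For the second, the $i$-th Lagrange polynomial has norm at most $(2(r-1))^{r-1}/(i!(r-1-i)!)$. These numbers sum to at most $(4\mathrm e)^{r-1}$.

### B. Bounded controller for navigation

Now put the time origin at the start of a cycle.

**Lemma III.2.** *For every polynomial $Q$ of degree less than $r$, there is an input that is constant on each $[i/r,(i+1)/r)$, vanishes for $t\ge1$, is bounded by $(2r)^r\|Q\|_*$, and has zero-state response $-Q(t)$ for $t\ge1$. For $r=2$ and $Q=a_0+a_1t$, its two values are $-4a_0-3a_1$ and $4a_0+a_1$.*

*Proof.* Let $L_0,\dots,L_r$ be the Lagrange polynomials for the nodes $i/r$, and put

$$b_i=\sum_{j<r}(-1)^{r-j}Q^{(j)}(0)L_i^{(r-j)}(0).$$

Interpolating $s\mapsto(t-s)^r/r!$ at these nodes shows that $\sum_ib_i(t-i/r)^r/r!=Q(t)$. In particular $\sum_ib_i=0$. Thus $u(t)=-\sum_{i\le rt}b_i$ vanishes for $t\ge1$ and has the required response. Since $|L_i^{(r-j)}(0)|\le r^r\binom ri/j!$, we have $\sum_i\|b_i\|\le(2r)^r\|Q\|_*$. The values for $r=2$ follow by substitution. ∎

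### C. Main algorithm

---

**Algorithm 1** Docking at a maneuvering landmark

1. **Parameters:** a probe and a positive integer $\ell_0$. Set $j:=0$.
2. **Restart** at the current time $t$: set $j:=j+1$, $\ell:=\ell_0+j(1+t/T)$ and $\hat Q:=0$.
3. **Fly a cycle** of length $\tau=r(r-1)\ell T$. Outside the $r$ probes, apply the input of Lemma III.2 for $\hat Q$, projected onto the admissible ball.
4. If some reading in the cycle exceeded $3U\tau^r$, go to 2.
5. **Update** $\hat Q$ by (7). Set $\ell:=\max\{\ell-1,\ell_0\}$, express $\hat Q$ at the new scale, and go to 3.

---

**Remark III.1.** All input changes occur at sampling times. Enlarging the scale until it captures the state and then shrinking it is the zooming idea of quantized control [9].

## IV. Convergence Analysis

Put $\kappa_2=1/16$, and $\kappa_r=\frac12 120^{-r}$ for $r\ge3$. We first show that a good estimate stays good, and then that one is eventually obtained.

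### A. Stability

Let $Q$ and $\hat Q$ be the true and estimated Taylor polynomials at the start of a cycle, at the scale of that cycle. For $r\ge3$, put $\mu=\kappa_r/r!$ and call the cycle *good* if

$$\|\hat Q-Q\|_*\le3\cdot11^{r-1}\mu,\qquad\|\hat Q\|_*\le11\cdot22^{r-1}\mu. \tag{9}$$

For $r=2$, write $Q=a_0+a_1t$ and $\hat Q=\hat a_0+\hat a_1t$, and call the cycle good if

$$\|a_0\|\le0.103,\quad\|\hat a_0-a_0\|\le0.013,\quad\|\hat a_1-a_1\|\le0.058,\quad4\|\hat a_0\|+3\|\hat a_1\|\le1. \tag{10}$$

**Proposition IV.1** (Invariance). *Let $V=\kappa_rU$. The probe and $\ell_0$ can be chosen, with $r(r-1)\ell_0T\le C(r,m)\tau_*$, so that a good cycle causes no restart and is followed by a good cycle.*

*Proof.* In a good cycle $\|Q\|_*\le1$. By (F1) and (F2), the state bound of Lemma III.1 holds and $d\le2$. For $\tau\ge\tau_*$ all readings are therefore at most $3$, so there is no restart.

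Three effects can be made as small as we wish:

- the term $\gamma$ in (6);
- the change $O(h/\tau)$ of the state caused by the probes;
- the factors $1+O(1/\ell)$ caused by the change of scale.

To do so, we choose $\gamma$ small and then take the least $\ell_0$ for which $r(r-1)\ell_0T/\tau_*$ exceeds a large constant. This also makes the probes disjoint. It therefore suffices to recover (9) or (10) with a strict margin when these effects are omitted. A superscript $+$ marks the end of the cycle.

**Case 1:** $r\ge3$. The steering input is at most $\frac12(44\mathrm e)^r\kappa_r\le\frac12120^r\kappa_r=\frac14$, so it is not saturated. By (F2),

$$\|q\|\le\|Q\|_*+\left(\tfrac12120^r+1\right)\mu\le0.6\cdot120^r\mu$$

throughout the cycle. By (6), the fixes have error at most $0.6\mu$. Then (8) gives $\|\hat Q^+-Q^+\|_*\le2\cdot11^{r-1}\mu$. The steering input cancels $\hat Q$, so (F1) and (F2) give $\|Q^+\|_*\le(3\cdot22^{r-1}+2^r)\mu$. Hence $\|\hat Q^+\|_*\le7\cdot22^{r-1}\mu$.

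**Case 2:** $r=2$. The last condition in (10) excludes saturation. At the end of the cycle,

$$\|a_0^+\|\le0.013+0.058+\tfrac1{32}=0.10225,\qquad\|a_1^+\|\le0.058+\tfrac1{16}=0.1205.$$

The two nodes are the ends of the cycle, so both fixes have error at most $0.103/8<0.0129$. The first bound in (8) gives $\|\hat a_0^+-a_0^+\|\le0.0129$ and $\|\hat a_1^+-a_1^+\|\le0.0258+\frac1{32}=0.05705$. Consequently $4\|\hat a_0^+\|+3\|\hat a_1^+\|\le0.99325$. ∎

### B. Convergence

**Theorem IV.1.** *Let $r\ge2$ and $0<V\le\kappa_rU$. For all $T>0$ and $\delta\ge0$, Algorithm 1 with input bound $V/\kappa_r$ solves the docking problem with accuracy $C(r,m)(VT^r+\delta)$.*

*Proof.* We may assume $U=V/\kappa_r$. Along any trajectory, $\|q^{(i)}(t)\|\le C_0(T+t)^{r-i}$ for $i<r$, with $C_0$ independent of $t$. The $j$-th restart selects $\tau\ge j(T+t)$, so at that scale $\|Q\|_*=O(1/j)$ and $\hat Q=0$. For large $j$ this cycle is good. By Proposition IV.1 there are thus only finitely many restarts.

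After the last restart, the cycle length decreases to $\tau_0=r(r-1)\ell_0T$. From then on all readings are at most $3U\tau_0^r$. Since $U\tau_0^r\le C(r,m)(VT^r+\delta)$, the claim follows from (F3). ∎

**Remark IV.1.** No controller has accuracy better than $\max\{\delta,VT^r/r!\}$. Indeed, two fixed landmarks $2\delta$ apart are both consistent with the average of their distances to the UAV. Also, on every sampling interval, the inputs $v=\pm Ve$ with $\|e\|=1$ lead to relative positions $2VT^r/r!$ apart.

## V. Limits of Distance-Based Docking

Throughout this section $r\ge2$, the readings are exact, and an arbitrary controller is fixed. We shall show that a sufficiently strong landmark can always double its distance from the UAV. It first builds up a motion that leaves no trace in the distance. When that motion becomes visible, the UAV no longer has enough input to contain it.

### A. Hidden rotations

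Let $J=[1/4,3/4]$.

**Lemma V.1.** *Every complex polynomial $Q$ of degree less than $n$ satisfies $\|Q\|_*\le50^n\int_J|Q|$.*

*Proof.* For $0\le a\le1/(2n)$, interpolate at the nodes $1/4+a+i/(2n)$, $0\le i<n$. Each Lagrange polynomial has norm at most $(4n)^{n-1}/(i!(n-1-i)!)\le8^{n-1}\mathrm e^n$. Averaging over $a$ gives $\|Q\|_*\le2n8^{n-1}\mathrm e^n\int_J|Q|$. ∎

Take any closed-loop history ending at a positive distance. Make its final time the origin, and choose the scale at which this distance equals

$$M=100^r/r!.$$

Fix a two-dimensional subspace containing $q(0)$ and identify it with $\mathbf C$. The *nominal continuation* is the closed-loop trajectory with $v=0$ for $t\ge0$. Let $x(t)\in\mathbf C$ be its orthogonal projection, so that $|x^{(r)}|\le1$. Let $N\ge M$ be the norm of the Taylor polynomial of $x$ at $0$.

For $0<\eta\le1$, define the pointwise quantity

$$[f]_\eta=\sum_{j=0}^r|f^{(j)}|\,\eta^j/j!.$$

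Leibniz's rule gives $[fg]_\eta\le[f]_\eta[g]_\eta$. Hence $[\phi]_\eta\le1$ implies

$$[\mathrm e^{\mathrm i\phi}-1]_\eta\le2[\phi]_\eta,\qquad[\mathrm e^{\mathrm i\phi}-1-\mathrm i\phi]_\eta\le[\phi]_\eta^2. \tag{11}$$

Taylor's formula, (F1) and Lemma V.1 give

$$[x]_\eta\le2^{r-1}N+\frac{2^r}{r!}\le2^rN\ \text{ on }[0,1],\qquad\int_J|x|\ge\frac N{50^r}-\frac1{r!}\ge\frac N{100^r}. \tag{12}$$

**Lemma V.2.** *Let $\phi$ be smooth and real on $[0,t_1]$, with $\phi^{(j)}(0)=0$ for $j<r$. Put $z=(\mathrm e^{\mathrm i\phi}-1)x$, and suppose $|z^{(r)}|\le\kappa$ almost everywhere. Then the admissible landmark input $v=-z^{(r)}$ produces the closed-loop trajectory $q+z$ on $[0,t_1]$, where $q$ is the nominal continuation.*

*Proof.* The function $q+z$ has the same initial state as $q$, and it solves (1) with this $v$ and the nominal $u$. At each time it is a rotation of $q$, so it gives the same readings. By induction over the samples, the controller does apply the nominal $u$. ∎

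### B. A small advantage is not enough

**Proposition V.1** (Doubling at a fixed order). *For each $r\ge2$ there are $\bar\kappa_r<1$ and $L<\infty$, depending only on $r$, such that for $\kappa\ge\bar\kappa_r$ some landmark input yields $d\ge2M$ by time $1+L$.*

*Proof.* By (12), there is $t_1\in J$ with $|x(t_1)|\ge100^{-r}N$. Set

$$\phi(t)=\frac aN\,t^r(t-t_1)^{r-1},\qquad a=\frac1{4\cdot8^rr!}.$$

On $[0,t_1]$ we have $[\phi]_1\le4^ra/N\le1$. By (11) and (12), $|z^{(r)}|\le2a8^rr!=1/2$. So Lemma V.2 applies when $\kappa\ge1/2$.

Since $\phi$ vanishes to order $r-1\ge1$ at $t_1$,

$$|z^{(r-1)}(t_1)|=|\phi^{(r-1)}(t_1)|\,|x(t_1)|\ge400^{-r}a=:4b.$$

Hence $\|q^{(r-1)}(t_1)\|\ge2b$ in the nominal continuation or in the rotated one. Select that continuation, let $e$ be the direction of $q^{(r-1)}(t_1)$, and apply $v=-\kappa e$ afterwards.

If $(1-\kappa)L\le b$, then $e\cdot q^{(r-1)}\ge b$ on $[t_1,t_1+L]$. The $(r-1)$-th difference of $e\cdot q$ with step $L/(r-1)$ then shows that $\max d\ge b(L/(2r))^{r-1}$ on this interval. Choose $L$ so that this equals $2M$, and put $\bar\kappa_r=\max\{1/2,1-b/L\}$. ∎

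For double integrators, two mirror-image motions give an explicit constant.

**Proposition V.2** (Double integrators). *Let $r=2$ and $\kappa\ge4/5$. After any history ending with $d>0$ and $\dot d\ge0$, some landmark input multiplies the distance by $1.01$ in finite time.*

*Proof.* In this proof, use the scale at which $d(0)=1$. Call a state *exposed* if some unit vector $e$ satisfies

$$e\cdot\dot q\ge0,\qquad e\cdot q+(e\cdot\dot q)^2/0.4\ge1.01.$$

From an exposed state, $v=-0.8e$ gives $e\cdot\ddot q\ge-0.2$, so $e\cdot q$ reaches $1.01$. It suffices to reach such a state.

Let $\alpha(t)=0.3t^2$. Define $\bar q$ sample by sample, from the current state, by $\ddot{\bar q}=u$, where $u$ is the controller's response to the readings $(\|\bar q\|^2+\alpha^2)^{1/2}$. Write the projection of $\bar q$ on a two-dimensional subspace containing $q(0)$ as $\rho\mathrm e^{\mathrm i\theta}$, and let $\omega=\dot\theta$. Since $\dot d(0)\ge0$, we have $\rho\ge1-t^2/2\ge0.57$ on $[0,0.92]$.

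Put $z=\mathrm i\alpha\mathrm e^{\mathrm i\theta}$. Both $q^\pm=\bar q\pm z$ produce the stated readings. They are therefore closed-loop trajectories, with $v=\mp\ddot z$, as long as $|\ddot z|\le0.8$.

Choose the sign $\pm$ to be that of $\omega$, and take $e=\pm\mathrm i\mathrm e^{\mathrm i\theta}$. Then $e\cdot q^\pm=\alpha$ and $e\cdot\dot q^\pm=\dot\alpha+\rho|\omega|$. As $\alpha+\dot\alpha^2/0.4=1.2t^2$, there is a first time $t_1\le0.92$ at which one of $q^\pm$ is exposed. For $t<t_1$, the same choice of $e$ gives

$$\rho|\omega|\le\sqrt{0.404-0.12t^2}-0.6t\le0.7-0.75t.$$

The last inequality is $0.1425t^2-0.21t+0.086\ge0$, whose discriminant is negative.

The components of $\dot q^\pm$ along $\mathrm e^{\mathrm i\theta}$ are $\dot\rho\mp\alpha\omega$, and one of them has magnitude at least $|\dot\rho|$. Neither state is exposed, so $\dot\rho^2\le0.4(1.01+\rho)$. With $\rho\ge0.57$, this gives $|\dot\rho|\le1.4\rho$.

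It remains to bound

$$\ddot z=\big[\mathrm i(0.6-\alpha\omega^2)-(2\dot\alpha\omega+\alpha\dot\omega)\big]\mathrm e^{\mathrm i\theta}$$

for $t<t_1$. We have $0\le\alpha\omega^2\le0.4$, $|\rho\dot\omega+2\dot\rho\omega|\le1$ and $\dot\alpha+1.4\alpha\le t$. Therefore

$$|2\dot\alpha\omega+\alpha\dot\omega|\le2|\omega|(\dot\alpha+1.4\alpha)+\frac\alpha\rho\le\frac{1.4t-1.2t^2}{1-t^2/2}\le0.525.$$

The last step is $0.9375t^2-1.4t+0.525\ge0$, again with negative discriminant. Thus $|\ddot z|^2\le0.6^2+0.525^2<0.8^2$ up to $t_1$. ∎

### C. The advantage must be exponential

**Proposition V.3** (Doubling at high order). *There are absolute constants $\beta>1$, $K$ and $r_0$ such that, for $r\ge r_0$ and $\beta^{-r/2}\le\kappa\le1$, some landmark input yields $d\ge2M$ by time $1+K$.*

*Proof.* We return to the setting of Section V-A, and put

$$S=10^6,\qquad K=4\cdot100^5,\qquad s=Sr,\qquad\beta=\big(1+1/(KS)\big)^{1/8}.$$

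The rotation angle will grow like $\mathrm e^{st}$. We shall stop it when a Legendre moment of the hidden input is exponentially larger than the input itself.

**Step 1: The hidden input.** Let $\chi(t)=t^r(1-t)^r$ on $[0,1]$ and $\chi=0$ elsewhere. With $D=d/dt$, define

$$f=\chi x,\qquad g=(D+s)^rf,$$

so that $(\mathrm e^{st}f)^{(r)}=\mathrm e^{st}g$. Both functions are bounded and supported in $[0,1]$. We have $\chi\ge6^{-r}$ on $J$ and $[\chi]_\eta\le(\frac12+\eta)^{2r}$. So (12) gives $\|f\|_2\ge600^{-r}N$ and $\|f^{(r)}\|_\infty\le(5r)^rN$.

In this proof hats denote Fourier transforms. Since $\hat g=(s+\mathrm i\omega)^r\hat f$,

$$\|g\|_\infty\ge\|g\|_2\ge(s/600)^rN\ge4^r\|f^{(r)}\|_\infty. \tag{13}$$

For $|\omega|>s$ we have $|\hat g|^2\le2^r|\omega^r\hat f|^2$. By (13), it follows that

$$\frac1{2\pi}\int_{|\omega|\le s}|\hat g|^2\ge\|g\|_2^2-2^r\|f^{(r)}\|_2^2\ge\tfrac12\|g\|_2^2. \tag{14}$$

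The transform of $g-f^{(r)}$ is bounded by $rs|\hat g|/|s+\mathrm i\omega|$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\|g\|_\infty\le\|f^{(r)}\|_\infty+r\sqrt{s/2}\,\|g\|_2\le r\sqrt s\,\|g\|_2. \tag{15}$$

**Step 2: A large moment.** Let $P_n$ be the Legendre polynomials, with $P_n(1)=1$ and $P_{-1}=1$. We use the standard facts that $|P_n|\le1$ on $[-1,1]$, that $|P_n|\le6^n$ on $[1,3]$, and that $P_{n+1}'-P_{n-1}'=(2n+1)P_n$. For $\xi=s+\mathrm i\omega$, define

$$g_n(t)=\int_0^\infty P_n\Big(1+\frac{2\sigma}K\Big)\mathrm e^{-s\sigma}g(t-\sigma)\,d\sigma,\qquad Y_n=\xi\int_0^\infty P_n\Big(1+\frac{2\sigma}K\Big)\mathrm e^{-\xi\sigma}d\sigma.$$

Then $\hat g_n=Y_n\hat g/\xi=\xi^{r-1}Y_n\hat f$. For $0\le n<r$, the factor $\xi^{r-1}Y_n$ is a polynomial in $\xi$ of degree $r-1$. Hence $g_n$ is continuous and supported in $[0,1]$.

The derivative identity for $P_n$ yields

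$$Y_{n+1}=Y_{n-1}+(2n+1)\frac2{K\xi}Y_n,\qquad Y_{-1}=Y_0=1.$$

Put $E_n=\operatorname{Re}(Y_n\overline{Y}_{n-1})$ and $c=\operatorname{Re}\frac2{K\xi}$. Then $E_0=1$ and

$$E_{n+1}=E_n+(2n+1)c|Y_n|^2.$$

In particular $|Y_n|^2+|Y_{n+1}|^2\ge2E_{n+1}\ge2E_n$, and so

$$E_{n+2}\ge\big(1+2(2n+1)c\big)E_n.$$

For $|\omega|\le s$ we have $c\ge1/(Ks)$. The last factor is then at least $\beta^8$ whenever $n\ge r/4$. If $r\ge12$, at least $r/4$ such double steps fit between the indices $\lceil r/4\rceil$ and $r-1$. Therefore

$$|Y_{r-2}|^2+|Y_{r-1}|^2\ge2\beta^{2r}\qquad(|\omega|\le s).$$

With (14), this gives $\|g_{r-2}\|_2^2+\|g_{r-1}\|_2^2\ge\beta^{2r}\|g\|_2^2/(2s^2)$. By the support property and (15), there are $n\in\{r-2,r-1\}$ and $t_1\in(0,1)$ with

$$|g_n(t_1)|\ge\frac{\beta^r}{2rs^{3/2}}\|g\|_\infty. \tag{16}$$

**Step 3: The rotation.** On $[0,t_1]$ take

$$\phi(t)=a\,\mathrm e^{s(t-t_1)}\chi(t),\qquad a=\frac\kappa{2\|g\|_\infty}.$$

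For $z=(\mathrm e^{\mathrm i\phi}-1)x$ we obtain

$$z^{(r)}=\mathrm ia\,\mathrm e^{s(t-t_1)}g+w,\qquad w=\big((\mathrm e^{\mathrm i\phi}-1-\mathrm i\phi)x\big)^{(r)}.$$

By (13), $s^rNa\le\frac\kappa2600^r$. Since $s^rN\ge(100S)^r$, this gives $a\le(6/S)^r$. With $\eta=1/S$ we thus have $[\phi]_\eta\le a\mathrm e^r\le1$. Now (11) and (12) give

$$|w|\le r!S^r(a\mathrm e^r)^22^rN\le(s^rNa)\,a\,15^r\le\tfrac\kappa2\,6^{-r}.$$

Hence $|z^{(r)}|\le\kappa$, and Lemma V.2 applies.

Consider the moment

$$\Gamma=\int_0^{t_1}P_n\Big(1+\frac{2(t_1-t)}K\Big)z^{(r)}(t)\,dt.$$

The first term of $z^{(r)}$ contributes $\mathrm ia\,g_n(t_1)$, and $w$ contributes at most $1$ in modulus. By (16) and $\kappa\ge\beta^{-r/2}$,

$$|\Gamma|\ge\frac{\kappa\beta^r}{4rs^{3/2}}-1\ge3K \tag{17}$$

for all $r$ beyond an absolute constant $r_0\ge12$.

**Step 4: The moment cannot be canceled.** After $t_1$, let $v=0$ in the rotated continuation too. Continue to write $z$ for the difference between the projections of the two continuations. The UAV may now act differently in them, but $|z^{(r)}|\le2$ for $t>t_1$.

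Define the test function

$$\Psi(t)=P_n(1-2\vartheta)\,\frac{\int_\vartheta^\infty\chi}{\int_0^1\chi},\qquad\vartheta=\frac{t-t_1}K.$$

It is of class $C^r$ and vanishes for $t\ge t_1+K$. For $t\le t_1$ it is the polynomial appearing in $\Gamma$, so $\Psi^{(r)}=0$ there. On $[t_1,t_1+K]$ it is a polynomial in $\vartheta$ of degree at most $3r$, bounded by $1$. Lemma V.1 and (F1) therefore give

$$|\Psi^{(r)}|\le r!\,2^{3r}50^{3r+1}K^{-r}\le r!\,(100^4/K)^r=r!\,400^{-r}.$$

Integration by parts over $[0,t_1+K]$ has no boundary terms, and gives $\int\Psi z^{(r)}=(-1)^r\int\Psi^{(r)}z$. With (17),

$$3K\le|\Gamma|\le2K+K\,r!\,400^{-r}\max_{[t_1,t_1+K]}|z|.$$

Thus $\max|z|\ge400^r/r!\ge4M$. One of the two continuations reaches distance $2M$. ∎

### D. Escape

**Theorem V.1.** *There is an absolute constant $\lambda<1$ such that the following holds for all $r,m\ge2$, every $T>0$ and every controller, with exact readings.*

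1) *If $V/U\ge\lambda^r$, then for every initial state with $d(0)>0$, some landmark input gives*

$$\limsup_{t\to\infty}\frac{d(t)}{Ut^r}\ge c(r)>0.$$

2) *If $r=2$ and $V/U\ge4/5$, then for every initial state with $d(0)>0$ and $\dot d(0)\ge0$, some landmark input makes $d$ unbounded.*

*Proof.* Let $\lambda$ be the largest of $\beta^{-1/2}$ and the finitely many numbers $\bar\kappa_r^{1/r}$, $2\le r<r_0$. The landmark may restrict itself to $\kappa=\lambda^r$. By Propositions V.1 and V.3, after any history it can double a distance $d>0$ within physical time $C(r)(d/U)^{1/r}$.

Apply this repeatedly, cutting each continuation at the first time the distance has doubled. By causality, later choices do not alter the earlier trajectory. We obtain times $t_j$ with

$$d(t_j)=2^jd(0),\qquad t_j\le C'(r)\big(2^jd(0)/U\big)^{1/r}.$$

Bounded inputs keep $d$ bounded on bounded time intervals, so $t_j\to\infty$. The pieces thus form one admissible input on $[0,\infty)$, which proves 1).

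For 2), iterate Proposition V.2 in the same way. At the first time a higher distance is reached we have $\dot d\ge0$, so its hypothesis is preserved. ∎

**Remark V.1.** The controller in Theorem V.1 may be designed for the given initial state. Perfect odometry does not help either, because the UAV flies the same path in the continuations that it must distinguish.

**Remark V.2.** The invariance of distances under time-varying rotations is familiar from range-only observability [10]. The $Y_n$ are Bessel polynomials [11] in the variable $2/(K\xi)$. Their growth plays a role similar to the waterbed effect in linear feedback design [12], here against arbitrary nonlinear controllers.

## VI. When Any Advantage Suffices

Two short arguments show that the obstruction needs both higher-order dynamics and distance-only sensing.

**Proposition VI.1** (First order). *If $r=1$ and $V<U$, the docking problem is solvable for all $T>0$ and $\delta\ge0$.*

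*Proof.* Put $\varepsilon=1-V/U$. Work at a scale that is a multiple of $T$ and is so large that $\delta\le\varepsilon/8$. Choose a cyclic list of $n_0$ unit headings that comes within $\sqrt\varepsilon/4$ of every unit vector. Fly each unit time block at full speed along the current heading. Keep the heading if the reading fell by at least $\varepsilon/2$, and otherwise take the next one.

For a heading $e$, the bearing $b=-q/d$ and $d\ge2$, we have

$$\|q+e\|^2=(d-1)^2+d\|b-e\|^2\le(d-1+\|b-e\|^2)^2.$$

So a block increases $d$ by at most $\|b-e\|^2-\varepsilon$, and the heading is kept whenever $\|b-e\|\le\sqrt\varepsilon/2$.

Fix $n$ with $(n-n_0)\varepsilon/2\ge3n_0+2$. If $d$ exceeds a sufficiently large $R_0$, the bearing moves by at most $\sqrt\varepsilon/4$ during the next $n$ blocks. Some heading is then never abandoned during these blocks, so there are at most $n_0$ changes. A block that causes a change raises the reading by at most $3$. Over the $n$ blocks the reading therefore falls by at least $2$, and $d$ by at least $1$. Hence $\limsup d\le R_0+4n$. ∎

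The next proof is a sampled version of Korobov's controllability function method [13].

**Proposition VI.2** (Position readings). *Suppose the UAV reads $q(kT)$ with error at most $\delta$. Then (3) can be achieved for every $r\ge1$, $T>0$, $\delta\ge0$ and $V<U$.*

*Proof.* Write (1) as $\dot X=AX+B(u-v)$ with $X=(q,\dots,q^{(r-1)})$. Put $H=\operatorname{diag}(r,\dots,1)\otimes I_m$ and

$$G(t)=\mathrm e^{-At}BB^\top\mathrm e^{-A^\top t},\qquad W_0=\int_0^1G\,dt,\qquad W=\int_0^1(1-t)G\,dt.$$

Both $W_0$ and $W$ are positive definite. Integration by parts gives $AW+WA^\top=BB^\top-W_0$ and $HW+WH=W_0$.

Fix $a>0$. For $X\ne0$, define $\Theta(X)>0$ by $Z^\top WZ=a$, where $Z=W^{-1}\Theta^{-H}X$. The second identity shows that $\Theta$ is unique and smooth. Let $\varsigma(X)=B^\top Z$, and take $a$ so small that $\|\varsigma\|\le2(U-V)$. Differentiation gives

$$\dot\Theta=-1+\frac{\|\varsigma\|^2+2\varsigma\cdot(u-v)}{Z^\top W_0Z}.$$

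Interpolating the last $r$ readings gives an estimate $\hat X_k$ of $X(kT)$ with uniformly bounded error. Apply $u=-U\varsigma(\hat X_k)/\|\varsigma(\hat X_k)\|$, or zero if this is undefined. For large $\Theta$ it follows that $\dot\Theta\le-1+C\|\varsigma(X)-\varsigma(\hat X_k)\|$.

On the $k$-th sampling interval, $\Theta^{-H}(\hat X_k-X)\to0$ uniformly as $\Theta\to\infty$. The map $\varsigma$ is continuous and invariant under $X\mapsto c^HX$, $c>0$. Hence, after the first $r$ readings, $\dot\Theta\le-1/2$ outside a fixed bounded sublevel set of $\Theta$. This proves (3). ∎

If $V>U$, a constant landmark input escapes under any sensing. Combining this with Theorems IV.1 and V.1 and the last two propositions gives the result announced in Section I.

**Theorem VI.1.** *For the model (1) with $m\ge2$, deterministic controllers, and any $T>0$ and $\delta\ge0$, the critical ratio with position readings is $1$. With the distance readings (2), it is $1$ for $r=1$, it lies in $[1/16,\,4/5]$ for $r=2$, and*

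$$\tfrac12\,120^{-r}\le\kappa^*\le\lambda^r\qquad\text{for all }r\ge2,$$

*where $\lambda<1$ is an absolute constant.*

**Remark VI.1.** The absence of drag matters. If $\ddot q=-c\dot q+u-v$ with $c>0$, then $q+\dot q/c$ is a single integrator, and it eventually stays within a fixed distance of $q$. The proof of Proposition VI.1, with a larger $\delta$, then shows that every $V<U$ can be handled.

## VII. Conclusion and Future Works

For integrator chains in dimension at least two, distance readings allow docking under the same input advantage as position readings only at first order. At every higher order, the landmark can hide a rotation that a slightly stronger UAV cannot contain, and the advantage needed by deterministic controllers grows exponentially with the order. An exponential advantage is also sufficient, and Algorithm 1 then attains the optimal order of accuracy $VT^r+\delta$.

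We have not determined the exact critical ratio for any $r\ge2$, nor the base of the exponential law. The value of $\lambda$ given by our proof is very close to one. Closing the interval $[1/16,4/5]$ for double integrators is the most immediate open question.

## References

[1] T.-M. Nguyen, Z. Qiu, M. Cao, T. H. Nguyen, and L. Xie, "An integrated localization-navigation scheme for distance-based docking of UAVs," in *Proc. IEEE/RSJ IROS*, 2018, pp. 5245–5250. arXiv:1807.01865.

[2] B. Fidan, S. Dasgupta, and B. D. O. Anderson, "Adaptive range-measurement-based target pursuit," *Int. J. Adaptive Control and Signal Processing*, vol. 27, 2013.

[3] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Automatic Control*, vol. 57, no. 4, pp. 889–903, 2012.

[4] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, vol. 47, no. 1, pp. 177–184, 2011.

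[5] F. Dong, K. You, L. Xie, and Q. Hu, "Coordinate-free circumnavigation of a moving target via a PD-like controller," arXiv:2002.06507.

[6] S. D. Bopardikar, F. Bullo, and J. P. Hespanha, "A pursuit game with range-only measurements," in *Proc. IEEE CDC*, 2008.

[7] F. Liu, S. Yuan, T.-M. Nguyen, and R. Su, "Autonomous 3D moving target encirclement and interception with range measurement," arXiv:2506.13106.

[8] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573.

[9] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automatic Control*, vol. 45, no. 7, 2000.

[10] T. L. Song, "Observability of target tracking with range-only measurements," *IEEE J. Oceanic Engineering*, vol. 24, no. 3, 1999.

[11] H. L. Krall and O. Frink, "A new class of orthogonal polynomials: The Bessel polynomials," *Trans. Amer. Math. Soc.*, vol. 65, 1949.

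[12] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automatic Control*, vol. 30, no. 6, 1985.

[13] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Math. USSR-Sbornik*, vol. 37, 1980.
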